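# Relaxed Linear Programs with Unknown Penalties: Hardness of Planning from Learning with Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

The relaxed approximate linear program needs penalties that bound how often states are visited. If the basis contains the optimal value function and a distribution covering all policies can be sampled, the program plans in polynomial time. We show that the existence of such a distribution is not enough, assuming that learning with errors is subexponentially hard. We construct MDPs whose number of actions, horizon and coverability are polynomial in a parameter $n$, and whose optimal value and action-value functions are exactly linear in $n^{O(\log n)}$ known features. Every planner that accesses these MDPs through a simulator needs time $2^{n^{\Omega(1)}}$ to come within $1/4$ of the optimal return. Under the same assumption, no planner for this class runs in polynomial or even quasi-polynomial time.

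## 1. Introduction

Approximate linear programming (ALP) solves a large Markov decision process (MDP) by restricting the value function to the span of given features (de Farias & Van Roy, 2003). Petrik and Zilberstein (2009) observed that one constraint can spoil the whole solution, and proposed to charge a penalty for each violation instead. Their penalties cap the dual variables, and their analysis needs the caps to dominate the visitation frequencies of an optimal policy. They suggested obtaining the caps from the structure of the problem or from samples. Related guarantees assume that states can be drawn from an optimal policy (de Farias & Van Roy, 2004; Desai et al., 2012).

We ask whether a planner can find the penalties by itself in a very favorable case. Suppose that the basis is exact, and that a single vector of small total weight dominates the visitation frequencies of *all* policies. The second condition is now called bounded *coverability* (Xie et al., 2023). Mhammedi et al. (2024) proved that polynomially many simulator calls suffice under coverability when the optimal action-value function is representable. That algorithm is computationally inefficient. Their efficient algorithm needs a cover of the individual transitions, together with either an action gap or representable values for all policies.

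The closest lower bounds do not decide the question. Kane et al. (2022; 2023) proved that planning with linear optimal values is hard, but their MDPs are deterministic trees with exponential coverability. Golowich et al. (2024) and Rohatgi and Foster (2025) gave cryptographic lower bounds for well-covered MDPs, but do not provide the learner with an exact linear basis.

In this paper we give a negative answer, conditional on the hardness of learning with errors (LWE). Our MDPs have exactly linear optimal values and polynomial coverability. Given a sampler for the cover, one relaxed linear program solves them in time $n^{O(\log n)}$. Without it, subexponential hardness of LWE forces time $2^{n^{\Omega(1)}}$. The bound holds for all simulator-based planners, including those that roll out constraints, tune penalties, or use least-squares regression. It needs quasi-polynomially many features and a growing number of actions, and it does not apply to planners that can read the simulator's code.

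Section 2 defines the setting and treats the case of a known cover. Section 3 constructs the MDPs and computes their values. Section 4 proves the lower bound.

## 2. Framework

This section defines covers, shows how the relaxed program uses them, and states the LWE problem.

An MDP has finite sets of states $\mathcal S$ and actions $\mathcal A$, known rewards in $[0,1]$, an initial distribution $\alpha$, and a discount factor $\gamma$. Its optimal value and action-value functions are $v^*$ and $Q^*$. The basis matrix $M$ has rows $\phi(s)\in\mathbb R^m$ with $\|\phi(s)\|_1\le L$, where $L\ge1$. The basis is *exact* if $v^*=Mx^*$ for some $x^*\in[0,1]^m$. We write $[x]_+=\max\{x,0\}$.

A *planner* is a randomized algorithm that knows the features and can call a simulator. A call either draws a state from $\alpha$, or points to an earlier answer and draws its successor under a chosen action. Corollary 14 covers calls at arbitrary states. The running time of a planner includes one execution of its policy. Algorithms may draw uniform integers from any range.

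Write the Bellman inequalities as $Av\ge b$. The relaxed program of Petrik and Zilberstein (2009) is
$$\min_{v=Mx}\; c^{\mathsf T}v+d^{\mathsf T}[b-Av]_+ . \tag{2.1}$$

**Definition 1.** A distribution $\mu$ on $\mathcal S$ is a *$C$-cover* if $\mathbf P[s_i=s]\le C\mu(s)$ for every state $s$, every step $i\ge0$ and every history-dependent policy, whether $s_0$ is drawn from $\alpha$ or from $\mu$.

Coverability in the usual sense concerns only starts from $\alpha$, so our lower bound applies to it as well. The *size* of an instance is the largest of $m$, $L$, $|\mathcal A|$, $C$, $1/(1-\gamma)$ and the number of bits in a state.

The next proposition adapts arguments of Petrik and Zilberstein (2009) and Desai et al. (2012). We include it for comparison.

**Proposition 2.** *Assume that the basis is exact and that the planner can also draw states from a $C$-cover $\mu$. One sampled program (2.1), with $c=\mu$ and $d(s,a)=2C\mu(s)/(1-\gamma)$, yields a policy with expected loss at most $\varepsilon$. The time to solve it, and to choose each action, is polynomial in the size and $1/\varepsilon$.*

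*Proof.* Let $f(v)$ be the objective. Let $P^*$ be the transition matrix of a deterministic optimal policy, and let $e\ge0$ list the violations by $v$ of that policy's constraints. Then $v^*-v\le e+\gamma P^*(v^*-v)$, so
$$|v-v^*|\le v-v^*+2(I-\gamma P^*)^{-1}e .$$
Definition 1 gives $\mu^{\mathsf T}(I-\gamma P^*)^{-1}\le C\mu^{\mathsf T}/(1-\gamma)$. Since $v^*$ violates no constraint,
$$\|v-v^*\|_{1,\mu}\le f(v)-f(v^*).$$

The function $f(Mx)$ is a $\mu$-average of terms whose ranges and Lipschitz constants on $[0,1]^m$ are $O(LC|\mathcal A|/(1-\gamma))$. Apply Hoeffding's inequality and a union bound over a grid in this cube. With polynomially many sampled states and successors, the sampled objective is uniformly within $\eta/2$ of $f$, except with probability $\eta$. Its minimizer $\tilde v$ over the cube then satisfies $\|\tilde v-v^*\|_{1,\mu}\le\eta$.

Act greedily with respect to $\tilde v$, with enough fresh samples that the largest lookahead error has mean at most $\eta$. At each step, the mean of $v^*(s)-Q^*(s,a)$ is at most $2\eta$ plus the means of $|\tilde v-v^*|$ after the chosen action and after the optimal action. Each of these two means is at most $C\eta$. The expected loss is therefore at most $(2C+3)\eta/(1-\gamma)$. □

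Throughout, $n$ is sufficiently large and $q$ is the least prime with $q\ge n^3$. The noise distribution $\chi$ is supported on the integers in $[-3n,3n]$, can be sampled in polynomial time, and is within total variation $2^{-n}$ of a rounded centered normal with variance $n$. In particular, no value has probability above $1/2$.

**Definition 3.** An *LWE oracle* fixes a uniform secret $\kappa\in\mathbb Z_q^n$ and returns independent pairs $(a,\langle a,\kappa\rangle+e)$, with $a$ uniform and $e\sim\chi$. A *distinguisher*, which may be non-uniform, tries to tell this oracle from one that returns uniform pairs. Its *advantage* is the absolute difference between its acceptance probabilities. LWE is *subexponentially hard* if, for some $\beta_0\in(0,1)$ and all large $n$, every distinguisher with time $2^{n^{\beta_0}}$ has advantage at most $2^{-n^{\beta_0}}$.

This is a standard assumption. The parameters lie in the range for which Regev (2009) gave a quantum reduction from worst-case lattice problems with polynomial approximation factors.

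## 3. A Locked Chain

In this section we construct the hard MDP $\mathcal M$. It is a chain of rounds, and a substantial reward requires a long run of correct guesses. The difficulty is that the features must represent the progress of the run without revealing it. The state must also forget old actions, since otherwise no small cover exists.

Each round has three parts.

1. The progress is encrypted afresh, and the agent *guesses* the numbers needed to decrypt it. A quadratic penalty makes the correct guess optimal, so the previous guess can be forgotten.
2. Penalties would grow from round to round if they were carried forward. An *audit* converts them into a probability of losing a token. In the audit the agent recites the key, and one recited symbol is held for checking.
3. Checking that symbol openly would reveal the key. It is instead *merged* into the token, a single assertion about the keys whose truth is not announced.

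Several ingredients are borrowed. Values that decay until the final reward is invisible appear in Weisz et al. (2021) and Kane et al. (2022). Klivans and Sherstov (2009) expressed lattice decryption through quadratic polynomials. The audit uses reservoir sampling (Vitter, 1985). The merge is the sum-check protocol (Lund et al., 1992), used to pass from one assertion to the next as in Goldwasser et al. (2015).

### 3.1. Constants and Encodings

Set
$$k=n+16,\quad Y=kq^2,\quad J=2n,\quad W=32JY^2,\quad K=17kWY^2,$$
$$\Lambda=4K+1,\quad H=n\Lambda,\quad \ell=\lceil\log_2 (kH)\rceil .$$
Let $p$ be the least prime with $p\ge16K(\ell+2)$, and let $\theta=(1-2/p)^{\ell+2}$. All these integers are $n^{O(1)}$, and $\ell=O(\log n)$.

The rounds are $h=1,\dots,H$. Let $\lambda_h=2$ if $h\equiv1\pmod\Lambda$, and $\lambda_h=1$ otherwise. Starting from $K_{H+1}=K$ and $\tau_{H+1}=0$, define
$$B_h=\lambda_hB_{h+1},\qquad K_h=\frac{\theta(K_{h+1}+\lambda_h)}{\lambda_h},\qquad \tau_h=\tau_{h+1}+(1-\theta)Z_h, \tag{3.1}$$
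where $Z_h=B_{h+1}(K_{h+1}+\lambda_h)$. Note that $B_hK_h=\theta Z_h$. Choose the scale $B_{H+1}>0$ so that $\tau_1+B_1K_1=1/2$.

**Lemma 4.** *For all $h$, we have $K_h\ge K$ and $\tau_h+B_hK_h\le1/2$. Moreover, $B_{H+1}K\le2^{-n-1}$.*

*Proof.* The choice of $p$ gives $1-\theta\le1/(8K)$. Hence $\theta(x+1)\ge\min\{x+\frac12,3K\}$ for $x\ge0$. Going backward from a value of at least $K$, the $4K$ rounds with $\lambda_h=1$ keep the value above $K$ and bring it to at least $3K$. The round with $\lambda_h=2$ then leaves at least $3\theta K/2\ge K$.

Next, $\tau_h+B_hK_h=\tau_{h+1}+Z_h\ge\tau_{h+1}+B_{h+1}K_{h+1}$, so this quantity is largest at $h=1$. Finally, $n$ rounds have $\lambda_h=2$, so $B_{H+1}K\le2^{-n}B_1K_1\le 2^{-n-1}$. □

**Keys and ciphertexts.** The MDP is determined by independent uniform keys $\kappa_1,\dots,\kappa_H\in\{0,\dots,q-1\}^k$. A plaintext is an integer $t\in[-W,J)$. Since $W+J\le n^{16}$, the number $t+W$ has a vector $\mathrm{dig}(t)$ of 16 digits in base $n$. An encryption of $t$ under $\kappa_h$ is a pair $(G,w)$, where $G\in\{0,\dots,q-1\}^{16\times k}$ is uniform and
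$$w=G\kappa_h+e+(6n+1)\,\mathrm{dig}(t) \bmod q,\qquad e\sim\chi^{16}.$$
Because $(6n+1)n\le q$, the vector $w-G\kappa_h \bmod q$ determines $t$. Let $\mathrm{dec}$ be this decoding map, extended by $0$ to all other vectors.

**Records and scores.** A *record* of round $h$ is a triple $(G,w,u)$ with a guess $u\in\{0,\dots,Y-1\}^{16}$. The guess is *correct* if $u=G\kappa_h$ over the integers. The *claimed plaintext* and the *score* of the record are
$$\hat t=\mathrm{dec}(w-u),\qquad t=\lambda_h([\hat t]_++1)-2J\|u-G\kappa_h\|_2^2 . \tag{3.2}$$
Every score lies in $[-W,2J]$. A wrong guess has score at most $0$.

**Tokens.** Identify the pairs $(h,i)$, for $h\le H$ and $i\le k$, with distinct points of $\{0,1\}^\ell$. Let $F_h$ be the multilinear polynomial over $\mathbb F_p$ that equals $\kappa_{h',i}$ at $(h',i)$ for $h'\le h$, and vanishes on the rest of the cube. Thus $F_0=0$, and $F_h$ depends only on the first $h$ keys.

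A *token* of round $h$ is a pair $(\zeta,\sigma)$ with $\zeta\in\mathbb F_p^\ell$ and $\sigma\in\mathbb F_p\cup\{\bot\}$. It is *true* if $\sigma=F_{h-1}(\zeta)$.

### 3.2. Transitions

A round takes $k+\ell+3$ steps. Let $D=H(k+\ell+3)+1$ and $\gamma=1-1/(4D)$, so that $\gamma^{D}\ge3/4$. There is a *goal*, which pays $1$ and moves to an absorbing *sink*. No other state pays anything. Every other state shows its step number $\mathrm{clk}(s)\in\{0,\dots,D-1\}$.

**Start of round $h$, for $1\le h\le H+1$.** The state contains a token and the record of round $h-1$. Let $\beta\in\{0,1\}$ indicate that the token is true, and let $t$ be the score of the record. In round 1 there is no record, and $t=0$. Put
$$V=\tau_h+\beta B_h(K_h+t). \tag{3.3}$$

If $h\le H$ and $\beta t<J$, the state also contains a fresh encryption $(G,w)$ of $\beta t$ under $\kappa_h$.

Otherwise the state is an *exit*. It contains a fresh uniform $G$ and the mark $w=*$. Every action leads to the goal with probability $\gamma^{-\mathrm{clk}(s)-1}V$, and otherwise to the sink. An exit is *early* if $h\le H$.

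Lemma 4 and the inequalities $W\le K$ and $2J\le K/2$ give $0\le V\le3/4$, so the exit probability is well defined. For $h=H+1$ it is at most $2^{-n}$.

The distribution $\alpha$ starts round 1 with the true token $(\zeta,0)$, where $\zeta$ is uniform.

**Guess (one step).** The agent chooses $u$. The triple $(G,w,u)$ replaces the old record and stays in the state for the rest of the round. A remainder $\bar u$ is set to $u$.

**Audit (steps $i=1,\dots,k$).** The agent chooses a symbol $\nu\in\{0,\dots,q-1\}$. The remainder decreases by $\nu G_i$, where $G_i$ is column $i$ of $G$. With probability $1/i$, the pair $(i,\nu)$ becomes the *held pair*, replacing the previous one. A held pair $(i,\nu)$ is *true* if $\nu=\kappa_{h,i}$.

At the end of step $k$, the value $\sigma$ is kept with probability $\psi_h(\hat t,\bar u)$ and is otherwise set to $\bot$. Here
$$\psi_h(\hat t,z)=1-\frac{[-\hat t]_++W\|z\|_2^2}{K_h}.$$
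We evaluate $\psi_h$ only at vectors $z=u-G\kappa'$ with $\kappa'\in\{0,\dots,q-1\}^k$. These have $\|z\|_2^2\le16Y^2$, so
$$1-1/k\le\psi_h\le1. \tag{3.4}$$

**Merge (steps $j=0,\dots,\ell+1$).** The agent chooses a polynomial $g$ over $\mathbb F_p$ of degree at most 2. Then a uniform $\rho_j\in\mathbb F_p$ is drawn and stored. If $g$ passes the test below, or if $\rho_j\in\{0,1\}$, then $\sigma$ becomes $g(\rho_j)$. Otherwise it becomes $\bot$. Every test fails when $\sigma=\bot$.

Let $(i,\nu)$ be the held pair. Define a multilinear polynomial $R$ by its values on the cube. It equals $\prod_l(\zeta_l\xi_l+(1-\zeta_l)(1-\xi_l))$ at points $\xi$ belonging to rounds before $h$, equals $\rho_0$ at $(h,i)$, and vanishes elsewhere. It does not depend on the keys, and
$$\sum_{\xi\in\{0,1\}^\ell}R(\xi)F_h(\xi)=F_{h-1}(\zeta)+\rho_0\kappa_{h,i}. \tag{3.5}$$

The table gives the tests. Its last column is used only in the analysis.

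| Step | Test | Honest polynomial $g_j^*(X)$ |
|---|---|---|
| $j=0$ | $g(X)=\sigma+\nu X$ | $F_{h-1}(\zeta)+\kappa_{h,i}X$ |
| $1\le j\le\ell$ | $g(0)+g(1)=\sigma$ | $\sum_{\xi\in\{0,1\}^{\ell-j}}(RF_h)(\rho_1,\dots,\rho_{j-1},X,\xi)$ |
| $j=\ell+1$ | $R(\rho_1,\dots,\rho_\ell)\,g(0)=\sigma$ | the constant $F_h(\rho_1,\dots,\rho_\ell)$ |

The last step leads to the start of round $h+1$, with the current record and the token $((\rho_1,\dots,\rho_\ell),\sigma)$. Everything else is erased.

The set $\mathcal S$ consists of the reachable states. We take $|\mathcal A|=\max\{Y^{16},q,p^3\}$, and surplus actions at any step duplicate the first action. The keys affect the transitions only through the encryptions and the exits.

### 3.3. Optimal Values

For an audit or merge state $s$, let $\omega(s)$ be the largest probability, over all policies, that the token of the next round is true.

The position before merge step $0$ is *sound* if the token and the held pair are both true. The position after step $j$ is *sound* if $\sigma=g_j^*(\rho_j)$. The next token is true exactly when the final position is sound.

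**Lemma 5.** *At a merge state with $j'$ steps remaining, $\omega=1$ if the position is sound, and $\omega=1-(1-2/p)^{j'}$ otherwise.*

*Proof.* The honest polynomial passes the test exactly when the current position is sound. For $j=0$ this is the definition. For $j=1$ it is Eq. (3.5). For later steps it follows from
$$g_{j}^*(0)+g_{j}^*(1)=g_{j-1}^*(\rho_{j-1})\quad(2\le j\le\ell),\qquad R(\rho_1,\dots,\rho_\ell)\,g_{\ell+1}^*(0)=g_\ell^*(\rho_\ell).$$

Honest play therefore keeps a sound position sound. From an unsound position, it reaches a sound one exactly when $\rho_j\in\{0,1\}$. Any other polynomial agrees with $g_j^*$ at no more than two points, so it also succeeds with probability at most $2/p$. Induction on $j'$ completes the proof. □

**Lemma 6.** *Consider an audit state after $i$ symbols. Let $\beta$ indicate that the token is true. Let $\varphi=1-i/k$ if a false pair is held, and $\varphi=1$ otherwise. Then*
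$$\omega=1-\theta+\theta\,\beta\,\varphi\,\psi_h(\hat t,z),\qquad z=\bar u-\sum_{l>i}\kappa_{h,l}G_l .$$

*Proof.* Take $i=k$ to mean the moment just before $\sigma$ may be erased. The merge then starts sound with probability $\beta\varphi\psi_h(\hat t,\bar u)$, so Lemma 5 gives the formula.

Now let $i<k$. The old held pair survives the next step with probability $i/(i+1)$. If the agent recites $\kappa_{h,i+1}$, the new $\varphi$ has mean $\varphi$, and $z$ is unchanged. If it recites anything else, the new $\varphi$ has mean $\varphi-1/k\ge0$, and $z$ changes to some $z'$ determined by the symbol. By Eq. (3.4),
$$(\varphi-1/k)\,\psi_h(\hat t,z')\le\varphi-1/k\le\varphi\,(1-1/k)\le\varphi\,\psi_h(\hat t,z).$$
The true symbol is thus optimal, and the formula follows by backward induction. □

**Proposition 7.** *Except at the goal and the sink, $v^*(s)=\gamma^{-\mathrm{clk}(s)}V(s)$. At start states, $V$ is given by Eq. (3.3). At an audit or merge state of round $h$ whose record has score $t$,*
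$$V(s)=\tau_{h+1}+\omega(s)\,B_{h+1}(K_{h+1}+t). \tag{3.6}$$
*In particular, the optimal return is $\alpha^{\mathsf T}v^*=1/2$.*

*Proof.* We use backward induction on the round. At exits the claim holds by construction. After the guess, the score is fixed, the round has fixed length, and $K_{h+1}+t\ge0$. By Eq. (3.3) for round $h+1$, the agent should maximize the probability of a true token. This gives Eq. (3.6).

Consider a start state of round $h$ that is not an exit. Let $\beta$ be the truth of its token and $t_0$ its plaintext. By Lemma 6, a guess $u$ has value
$$\tau_{h+1}+B_{h+1}(K_{h+1}+t)\bigl(1-\theta+\theta\beta\,\psi_h(\hat t,u-G\kappa_h)\bigr),$$
with $\hat t$ and $t$ as in Eq. (3.2).

The correct guess has $\hat t=t_0$, $t>0$ and $\psi_h\ge1-W/K_h$. A wrong guess has $t\le0$ and $\psi_h\le1-W/K_h$. The correct guess therefore maximizes both nonnegative factors. By Eq. (3.1), its value is as follows.

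- If $\beta=0$, then $t_0=0$, and the value is $\tau_{h+1}+(1-\theta)Z_h=\tau_h$.
- If $\beta=1$ and $t_0\ge0$, it is $\tau_{h+1}+Z_h+B_ht_0=\tau_h+B_h(K_h+t_0)$.
- If $\beta=1$ and $t_0<0$, it is $\tau_h+\theta Z_h(1+t_0/K_h)=\tau_h+B_h(K_h+t_0)$.

When $\beta=1$, the plaintext is the score of the old record, so all three cases agree with Eq. (3.3). Initial states have value $\tau_1+B_1K_1=1/2$. □

### 3.4. Features and Cover

**Proposition 8.** *There are features, independent of the keys, that form an exact basis with $m=n^{O(\log n)}$ and $L=n^{O(1)}$. There are also key-independent features with $Q^*(s,a)=\phi(s,a)x^*$. The nonzero entries of both can be listed in time $n^{O(1)}$.*

*Proof.* An *assertion* is one of the following:

- the statement that a given token, or a given held pair, of a given round is true;
- the statement that a merge position $(h,j,\zeta,i,\rho_0,\dots,\rho_j,\sigma)$ is sound;
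- the empty statement, which is always true.

There are at most $n^{O(1)}p^{2\ell+2}=n^{O(\log n)}$ assertions, and the keys determine the truth of each.

Index the coordinates of $x^*$ by two assertions and one monomial of degree at most 4 in the numbers $\kappa_{h,i}/q$. The coordinate is the product of the two truth values and the monomial, so it lies in $[0,1]$.

For a fixed state, the score and $\psi_h(\hat t,z)$ are quadratic polynomials in the keys. Substitute Lemmas 5 and 6 into Proposition 7 and expand. This writes $v^*(s)$ as a combination of $n^{O(1)}$ coordinates of $x^*$, with coefficients computable from $s$ alone. These coefficients are $\phi(s)$. They have magnitude $n^{O(1)}$, because $\tau_h$, $B_h$, $B_hK_h$ and $1/K_h$ are at most 1. They are set to zero at the goal and the sink. Finally, add the indicator of the goal with weight 1 and the constant feature with weight 0.

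At the exits, the goal and the sink, put $\phi(s,a)=\phi(s)$. Elsewhere put $\phi(s,a)=\gamma\,\mathbf E[\phi(s')\mid s,a]$. The features of a start state ignore its new ciphertext and its exit mark. Hence $\phi(s')$ takes at most $p$ values, with probabilities that do not depend on the keys. □

**Proposition 9.** *For all keys, $\mathcal M$ has a $C$-cover with $C=n^{O(1)}$.*

*Proof.* The *large part* of a state consists of its matrices $G$, its point $\zeta$ and its coins $\rho_j$. Let $X_i$ be the set of possible large parts at clock $i$. The rest of the state takes at most $C_0=n^{O(1)}$ values. Every element of $X_i$ occurs in a reachable state, since a policy that always guesses wrongly never exits early.

Let $\mu$ choose uniformly among the goal, the sink and the $D$ clock values. Given clock $i$, it draws a uniform large part and then a uniform reachable completion. Each state with clock $i$ has
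$$\mu(s)\ge\frac1{(D+2)\,C_0\,|X_i|}.$$

Transitions change the large part only by deleting components, relabeling them, or appending fresh uniform ones, in a way fixed by the clock. Under a start from $\alpha$ or $\mu$, all future large parts can therefore be drawn in advance, and each is uniform. No policy visits a given state with clock $i$ with probability above $1/|X_i|$. Take $C=(D+2)C_0$. □

## 4. Lower Bound

In this section we show that reaching an early exit requires breaking LWE. We remove the keys one at a time and then bound the probability of a run of correct guesses.

### 4.1. Hybrid Simulators

Fix a planner with running time $N$. Let $\epsilon=\epsilon(N)$ be the largest advantage of an LWE distinguisher with time $(nN)^{c_0}$. The absolute constant $c_0$ is large enough to run the planner, the simulators and the tests below.

For $0\le i\le H$, the simulator $\mathcal E_i$ differs from that of $\mathcal M$ in three ways.

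- There are no early exits, and the exits of round $H+1$ lead to the sink.
- In rounds $h\le i$, the ciphertext encrypts $\min\{\beta t,J-1\}$.
- In rounds $h>i$, the pair $(G,w)$ is uniform.

Write $\mathbf P_i$ for probabilities under $\mathcal E_i$, with random keys. The *transcript* consists of the planner's coins, calls and answers. The plaintexts of round $h$ can be computed from the transcript and $\kappa_1,\dots,\kappa_{h-1}$. Consequently, $\mathcal E_h$ uses $\kappa_h$ only to encrypt, and it uses no later key.

We need a standard change of dimension (see Pietrzak, 2012). Let $G_0\in\mathbb Z_q^{16\times k}$ be given. Choose a $k\times n$ matrix $U$ of rank $n$ with $G_0U=0$, and a uniform $\kappa'\in\mathbb Z_q^k$. Replace each oracle answer $(a,o)$ by
$$\bigl(a',\,o+\langle a',\kappa'\rangle\bigr),\qquad a'\text{ uniform subject to }U^{\mathsf T}a'=a. \tag{4.1}$$
An LWE oracle with secret $\kappa''$ becomes an LWE oracle in dimension $k$ with the uniform secret $\kappa=\kappa'+U\kappa''$. The vector $G_0\kappa=G_0\kappa'$ is known modulo $q$. A uniform oracle yields uniform pairs that are independent of $\kappa'$.

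Sixteen such pairs, shifted by $(6n+1)\,\mathrm{dig}(t)$, form an encryption of $t$ in the first case and a uniform pair $(G,w)$ in the second.

**Lemma 10.** *If an event $\Gamma$ is efficiently decidable from the transcript and $\kappa_1,\dots,\kappa_i$, then $|\mathbf P_H[\Gamma]-\mathbf P_i[\Gamma]|\le H\epsilon$.*

*Proof.* For $h>i$, a distinguisher draws $\kappa_1,\dots,\kappa_{h-1}$ itself. It builds the ciphertexts of round $h$ by Eq. (4.1) with $G_0=0$, and makes the later ones uniform. It runs $\mathcal E_h$ or $\mathcal E_{h-1}$ according to its oracle, and it can decide $\Gamma$. Sum the resulting bounds over $h$. □

Call a guess in round $i$ *lucky* if $u\equiv G\kappa_i\pmod q$. Every correct guess is lucky. A planner can try all guesses at a state, but the next lemma limits its ability to single out a lucky one.

**Lemma 11.** *Suppose that an efficient rule, given the transcript and $\kappa_1,\dots,\kappa_{i-1}$, selects at most one guess made in round $i$. Let $\Gamma$ be the event that it selects a guess, and $\Gamma'$ the event that it selects a lucky one. Then*
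$$\mathbf P_H[\Gamma']\le\tfrac12\mathbf P_H[\Gamma]+\eta,\qquad \eta=2(H+N)\epsilon+N2^{-n}.$$

*Proof.* By Lemma 10, passing to $\mathbf P_i$ changes each probability by at most $H\epsilon$. Split the events into $\Gamma_\iota$ and $\Gamma'_\iota$ according to the call $\iota\le N$ that returned the start state at which the selected guess was made.

Fix $\iota$. Draw in advance the matrix $G_0$ and the noise $e_0$ to be used if call $\iota$ returns a start state of round $i$. Let $\mathbf P'$ refer to the variant of $\mathcal E_i$ in which all other ciphertexts of round $i$ are uniform.

A distinguisher draws the earlier keys and builds those other ciphertexts by Eq. (4.1). Since it knows $G_0\kappa_i \bmod q$, it can answer call $\iota$ and decide both events. With an LWE oracle it runs $\mathcal E_i$. With a uniform oracle it runs the variant, with $\kappa_i=\kappa'$. Passing to $\mathbf P'$ thus changes each probability by at most $\epsilon$.

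The matrix $G_0$ has rank 16 modulo $q$, except with probability at most $q^{16-k}\le2^{-n}$. Given such a matrix, $o=G_0\kappa_i+e_0 \bmod q$ is uniform and independent of $e_0$. In the variant, the transcript depends on $(\kappa_i,e_0)$ only through $o$. Condition on $G_0$, $o$ and all randomness other than $(\kappa_i,e_0)$. This fixes the selected guess $u$, which is lucky only if $e_0\equiv o-u$. That has probability at most $1/2$. Hence
$$\mathbf P'[\Gamma'_\iota]\le\tfrac12\mathbf P'[\Gamma_\iota]+2^{-n}.$$
Return to $\mathbf P_i$, sum over $\iota$, and return to $\mathbf P_H$. □

### 4.2. Main Result

Let $\mathcal M_0$ be the MDP simulated by $\mathcal E_0$. It involves no keys, and its goal is unreachable. The lemmas now combine into the main theorem, which is an unconditional reduction.

**Theorem 12.** *The random MDP $\mathcal M$ and the fixed MDP $\mathcal M_0$ have the same actions, discount factor, rewards and feature maps, and they satisfy the following.*

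1. *The numbers $|\mathcal A|$, $1/(1-\gamma)$, $L$ and the length of a state are $n^{O(1)}$. Both MDPs have $n^{O(1)}$-covers. In both, $v^*$ and $Q^*$ are exactly linear in $m=n^{O(\log n)}$ features, with weights in $[0,1]$.*
2. *The optimal return is $1/2$ in $\mathcal M$ and $0$ in $\mathcal M_0$.*
3. *A planner with running time $N$ obtains an early exit or the goal of $\mathcal M$ with probability at most*
$$\delta(N)=9N^2H^2\bigl(\epsilon(N)+2^{-n}\bigr).$$
*Its expected return in $\mathcal M$, and its advantage in telling $\mathcal M$ from $\mathcal M_0$, are also at most $\delta(N)$.*

*Proof.* For $\mathcal M$, parts 1 and 2 follow from Propositions 7–9. In $\mathcal M_0$, the optimal values are the indicator of the goal, and the proof of Proposition 9 still applies.

Call a start state of $\mathcal E_H$ *high* if $h\le H$ and $\beta t\ge J$. Couple $\mathcal M$ with $\mathcal E_H$. They agree until a high state is generated or an exit of round $H+1$ leads to the goal. The second event has probability at most $N2^{-n}$.

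Consider the path of calls leading to the first high state. Let $t_h$ be the value of $\beta t$ at the start of round $h$ on this path. Then $t_1=0$. A wrong guess gives $t_{h+1}\le0$, and a correct guess gives $t_{h+1}\le\lambda_h([t_h]_++1)$.

Suppose the final run of correct guesses had length $j<n$. It would begin at a value of at most $0$ and contain at most one round with $\lambda_h=2$. It would then end at a value of at most $2j<J$, a contradiction. The last $n$ guesses on the path are therefore lucky.

Fix a call and a round $h$ with $n<h\le H$. Let $\Gamma_j$ be the event that this call returns a start state of round $h$, and that the guesses on its path in rounds $h-n,\dots,h-n+j-1$ are lucky. This event is decidable from the transcript and the keys before round $h-n+j$. Apply Lemma 11 to the rule that selects the next guess on the path whenever $\Gamma_j$ holds. It gives
$$\mathbf P_H[\Gamma_{j+1}]\le\tfrac12\mathbf P_H[\Gamma_j]+\eta,$$
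and so $\mathbf P_H[\Gamma_n]\le2^{-n}+2\eta$.

By a union bound over calls and rounds, the coupling fails with probability at most
$$NH(2^{-n}+2\eta)+N2^{-n}.$$
Unless it fails, the planner sees no early exit and receives no reward. By Lemma 10, passing from $\mathcal E_H$ to $\mathcal E_0$ adds at most $H\epsilon$ to the distinguishing advantage. The total is at most $\delta(N)$. □

**Corollary 13.** *Assume that LWE is subexponentially hard. A planner that has expected loss at most $1/4$ in $\mathcal M$ for all keys needs time $2^{n^{\Omega(1)}}$. In terms of the size $\Sigma$ of the instance, this is at least*
$$\exp\Bigl(\exp\bigl(\Omega(\sqrt{\log\Sigma})\bigr)\Bigr),$$
*which exceeds every quasi-polynomial in $\Sigma$.*

*The same time is needed to generate, through the simulator, a state whose law $\mu'$ satisfies $y^*\le C'\mu'$ for all keys, with $C'$ quasi-polynomial in $\Sigma$. Here $y^*$ is the discounted state visitation from $\alpha$ of any optimal policy.*

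*Proof.* If $N\le2^{c_1n^{\beta_0}}$ for a small constant $c_1>0$, then $\delta(N)\le2^{-\Omega(n^{\beta_0})}$. A loss of at most $1/4$ requires $\delta(N)\ge1/4$. The bound in terms of $\Sigma$ follows from $\Sigma=n^{O(\log n)}$.

Exits of round $H+1$ contribute at most $2^{-n}$ to the return, so $y^*$ gives the early exits mass at least $1/4$. Thus $\mu'$ gives them mass at least $1/(4C')$. Averaging over the keys gives $\delta(N)\ge1/(4C')$. □

Petrik and Zilberstein (2009) allow simulator calls at arbitrary states. The bound extends to this model when states carry unpredictable labels.

**Corollary 14.** *There are labeled versions of $\mathcal M$ and $\mathcal M_0$, with features and rewards supplied by an oracle, for which Theorem 12 holds against planners that may query any state. The bound $\delta(N)$ increases by $2N2^{-n}$.*

*Proof.* Give each state an independent uniform $n$-bit label, and let the simulator return states with their labels. Every other pair of a state description and a label is a copy of the sink, including its features. Parts 1 and 2 are unaffected.

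A planner in the original model can imitate this one. It invents labels for the states it receives and treats all other pairs as sinks. Each query exposes the imitation with probability at most $2^{-n}$, in either MDP. □

## 5. Conclusion

With an exact basis and a sampler for a cover, the relaxed linear program plans in polynomial time. We showed that, if LWE is subexponentially hard, no polynomial or quasi-polynomial use of the simulator can replace the sampler in general. The penalties therefore supply information that can be computationally out of reach, even when every policy is covered. Under the same assumption, the known sample-efficient guarantee for coverability with resets cannot be made computationally efficient, even for linear value functions.

The construction leaves three questions open. The sum-check makes the number of features quasi-polynomial in $n$, so the bound is not exponential in the size of the instance. The guess needs polynomially many actions, and we do not know whether the result holds for a constant number. Finally, the simulator holds secret keys, so a different argument would be needed when the planner is given the model's code.
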